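\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\poly}{poly}

\title{On sampling and volume computation for nonconvex QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

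\begin{abstract}
A nonconvex quadratically constrained quadratic program (QCQP) with $m$ constraints is solved by its semidefinite relaxation once its quadratic eigenvalue multiplicity $k$ reaches $m$. We show that essentially the same amount of symmetry makes integration tractable. For every fixed $\eps>0$ and $k\ge(1+\eps)m+O_\eps(1)$, we give randomized polynomial-time algorithms that approximate the volume of the nonconvex feasible region to any relative accuracy and sample from it almost uniformly. The same holds for the Gibbs measure of a nonconvex objective at any temperature. The number of constraints is part of the input. The ratio $k/m=1$ is sharp: for $k=m-3$, approximating the volume within an exponential factor is NP-hard. The main step is a covariance inequality for Gaussian measures conditioned on nonconvex quadratic constraints, which we prove by a maximum principle.
\end{abstract}

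\section{Introduction}
We consider \emph{quadratically constrained quadratic programs} (QCQPs)
\begin{equation}\label{eq:qcqp}
\inf_{X\in\R^{n\times k}}\{q_0(X):\ q_i(X)\le0,\ \forall i\in[m]\},\qquad
q_i(X)=\ip{X,A_iX}+2\ip{B_i,X}+c_i ,
\end{equation}
where $m\ge1$ and the matrices $A_i\in\Sy^n$ may be indefinite. As functions of the $N=nk$ entries of $X$, the $q_i$ have quadratic forms $I_k\otimes A_i$. Every inequality-constrained QCQP can be written in this way with $k=1$. Wang and K{\i}l{\i}n\c{c}-Karzan~\cite{WK} call the largest possible $k$ the \emph{quadratic eigenvalue multiplicity}. They show that when $k\ge m+2$, the standard semidefinite (SDP) relaxation gives the convex hull of the epigraph.

Convexity has two basic algorithmic consequences: one can optimize over a convex body, and one can sample from it and compute its volume~\cite{DFK}. Exactness of a relaxation recovers only the first. The feasible region
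\[
\mathcal S=\{X:\ q_i(X)\le0,\ \forall i\in[m]\}
\]
may fill an exponentially small part of its convex hull, and the hull does not reveal whether $\mathcal S$ has bottlenecks. We show that multiplicity also delivers the second consequence. Our objects are the partition function and the Gibbs measure
\[
Z=\int_{\mathcal S}e^{-q_0(X)}\,dX,\qquad \nu(dX)=Z^{-1}\mathbf 1_{\mathcal S}(X)\,e^{-q_0(X)}\,dX .
\]
For $q_0=0$ these are the volume of $\mathcal S$ and the uniform measure on it. For $A_0\succ0$, the number $Z$ is, up to normalization, the Gaussian probability of a joint quadratic event, however rare. Scaling up $q_0$ recovers~\eqref{eq:qcqp}.

Our first assumption is a quantitative form of strict primal and dual feasibility. It plays the role of the inner and outer radii in the convex theory.

\begin{assumption}\label{as:cond}
We are given $R\ge2$ bounding all coefficients in absolute value, and $\gamma^*\in[0,R]^m$ with $\sum_{i=1}^m\gamma_i^*A_i\succeq I$. Some $X$ satisfies $q_i(X)\le-1/R$ for all $i\in[m]$.
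\end{assumption}

\begin{assumption}\label{as:mult}
For a fixed $\eps\in(0,1]$ we have $k\ge(1+\eps)m+k_\eps$, where $k_\eps$ is a sufficiently large constant depending only on $\eps$.
\end{assumption}

We charge unit cost for real arithmetic, comparisons, $\exp$, $\log$, and drawing a uniform or Gaussian number.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:cond} and~\ref{as:mult} hold, and let $\delta\in(0,1)$. There are randomized algorithms that use $(N\log(R)/\delta)^{C_\eps}$ operations and return
\begin{enumerate}[(i)]
\item a number that lies in $[(1-\delta)Z,(1+\delta)Z]$ with probability at least $3/4$;
\item a point whose law is within total variation distance $\delta$ of $\nu$.
\end{enumerate}
\end{theorem}

The coefficient of $m$ in Assumption~\ref{as:mult} is best possible.

\begin{proposition}\label{prop:hard}
For rational instances satisfying Assumption~\ref{as:cond} with $k=m-3$, it is NP-hard to approximate the volume of $\mathcal S$ within a factor $2^N$.
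\end{proposition}

\subsection{Related work}
\subsubsection{Exactness results}
Beck~\cite{Beck} proved that the SDP relaxation of~\eqref{eq:qcqp} has the correct optimal value when $k\ge m$. The convex hull theorem of~\cite{WK} was later extended to the same range~\cite{WK2}. The proof in~\cite{WK} moves a point along rank-one directions that the constraints do not see to first order. Lemma~\ref{lem:ray} below is a measure-theoretic form of that idea. Without symmetry, quadratic systems can be solved in polynomial time when $m$ is fixed~\cite{Bar93,GP}.

\subsubsection{Volume and sampling results}
Polynomial-time algorithms are known for convex bodies and log-concave functions~\cite{DFK,LS,LV}, and for star-shaped bodies with a large kernel~\cite{CDV}. Barvinok~\cite{Bar20} approximates integrals of soft penalties of sparse quadratic systems in quasi-polynomial time.

Another line of work approximates a density by the Gaussian density at a maximum entropy point. This method is due to Barvinok and Hartigan~\cite{BH}. It has been applied to spectrahedra~\cite{DLR}, and related Fourier estimates give solvability criteria for quadratic equations~\cite{BR}. The closest result to ours is that of Wei~\cite{Wei} on Riesz kernels of hyperbolic polynomials. Applied to $\det(\sum_i\gamma_iA_i)$, it shows that the joint density of $m$ quadratic forms is log-concave, and is within relative error $O(m^2/k)$ of its Gaussian approximation, when $k\ge8192m^2$. Theorem~\ref{thm:main} allows $k$ to be close to $m$, reaches any accuracy on a given instance, and produces samples in the original space.

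\subsubsection{Methods}
We pass from covariance bounds to isoperimetry by Eldan's stochastic localization~\cite{Eld,CE}, in the filtering form of~\cite{EM}. Propagating covariance bounds backwards along a localization is the idea of~\cite{AKV}. Our argument for this is a tensor maximum principle in which the null vector is also varied, as in the work of Andrews~\cite{And}. The reduction from sampling to integration follows~\cite{JVV,EMS}.

\subsection{Overview and outline of paper}
\begin{enumerate}[(a)]
\item In Section~\ref{sec:frame}, we state the covariance inequality (Theorem~\ref{thm:cov}) and reduce it to a Hessian bound for a log-partition function.
\item In Section~\ref{sec:sym}, we use multiplicity to show that the Lagrangian is convex at the multiplier defined by this function, and we bound the derivative of that multiplier.
\item In Section~\ref{sec:max}, we prove the Hessian bound. It is classical for convex objectives, and a maximum principle carries it to nonconvex ones.
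\item In Section~\ref{sec:iso}, we deduce an isoperimetric inequality.
\item In Section~\ref{sec:alg}, we prove Theorem~\ref{thm:main} and Proposition~\ref{prop:hard}.
\end{enumerate}

\subsection{Notation}
Let $[m]=\{1,\dots,m\}$ and $q=(q_1,\dots,q_m)$. We write $\Sy^n$ for the real symmetric matrices, $\ip{\cdot,\cdot}$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. For a symmetric matrix $H$, let $H[\theta]=\theta^\top H\theta$. The \emph{row covariance} of a random matrix $X$ is $\Sigma=\E(X-\E X)(X-\E X)^\top$. Constants $C$ are absolute and constants $C_\eps$ depend only on $\eps$. Constants $K$ may depend on the instance, and never enter the running time. Set
\[
\beta=\frac{k-m}2-1 .
\]
Assumption~\ref{as:mult} is in force until Section~\ref{sec:sharp}. We use only two consequences of it: $m\le k\le4\beta/\eps$, and $\beta$ is sufficiently large in terms of $\eps$.

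\section{A general framework}\label{sec:frame}
The algorithms rest on the following theorem.

\begin{theorem}\label{thm:cov}
Suppose some linear combination of $A_1,\dots,A_m$ is positive definite. Let $X$ have density proportional to $\exp(-\ip{X,P_0X}+\ip{\Lambda_0,X})$, where $P_0\succ0$.
\begin{enumerate}[(i)]
\item The law of $q(X)$ is log-concave.
\item Let $w:\R^m\to(0,\infty)$ be smooth, bounded and log-concave. Under the law of $X$ reweighted by $w(q(X))$, with row covariance $\Sigma$, we have
\begin{equation}\label{eq:cov}
\Var\ip{\zeta,X}\le\beta^{-1}\ip{\zeta,\Sigma\zeta},\qquad\forall\zeta\in\R^{n\times k}.
\end{equation}
\end{enumerate}
\end{theorem}

A matrix with independent, identically distributed columns satisfies~\eqref{eq:cov} with equality and with $k$ in place of $\beta$. A measure made of two small, distant clusters violates~\eqref{eq:cov}.

\subsection{Rewriting the problem in terms of a log-partition function}
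Theorem~\ref{thm:cov} is invariant under invertible linear recombinations of the $q_i$. Through Section~\ref{sec:max} we therefore assume $A_i\succ0$ for all $i\in[m]$. Let $\mathcal U$ be the open convex set of all $u\in\R^m$ such that $q(X)<u$ for some $X$. For $u\in\mathcal U$, $\Lambda\in\R^{n\times k}$ and \emph{arbitrary} $P\in\Sy^n$, define
\begin{equation}\label{eq:Psi}
\Psi(u,P,\Lambda)=\log\int\prod_{i=1}^m(u_i-q_i(X))_+^{k/2-1}\,e^{-\ip{X,PX}+\ip{\Lambda,X}}\,dX .
\end{equation}
This function is $C^2$. The normalized integrand is a probability density, with mean $\bar X=\nabla_\Lambda\Psi$ and row covariance $\Sigma$. Write $\partial_i=\partial/\partial u_i$ and
\[
\gamma=\nabla_u\Psi,\qquad H=\nabla_u^2\Psi,\qquad \bar A=P+\sum_i\gamma_iA_i .
\]
The vector $\gamma$ acts as a Lagrange multiplier, and $\bar A$ is the quadratic form of the Lagrangian.

\begin{proposition}\label{prop:hess}
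Let $\partial_*$ denote the derivative in $(u,\Lambda)$ along $(\theta,\zeta)\in\R^m\times\R^{n\times k}$. Then $\partial_*^2\Psi\le\beta^{-1}\ip{\zeta,\Sigma\zeta}$ at every $(u,P,\Lambda)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cov} from Proposition~\ref{prop:hess}]
Let $S$ be independent of $X$, with independent gamma entries of shape $k/2$ and scale $\sigma$. Choose $(P,\Lambda)$ so that the exponential in~\eqref{eq:Psi} is proportional to the density of $X$ times $e^{\sum_iq_i(X)/\sigma}$. Then $u=q(X)+S$ has density proportional to $e^{\Psi-\sum_iu_i/\sigma}$ on $\mathcal U$, and the law of $X$ given $u$ is the normalized integrand of~\eqref{eq:Psi}. Taking $\zeta=0$ shows that $u$ is log-concave. Log-concavity is preserved by weak limits~\cite{Bor}, so letting $\sigma\to0$ gives (i).

For (ii), we may assume $\nabla^2\log w\prec0$, by multiplying $w$ by $e^{-t|u|^2}$ and letting $t\to0$. Reweight the law of $(X,u)$ by $w(u)$. Now $u$ has a density $e^{-V}$ with $\nabla^2V\succ-H\succeq0$. Let $h(u)=\ip{\zeta,\bar X}$, and let $\Sigma_u$ be the conditional row covariance. Proposition~\ref{prop:hess} reads
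\[
H[\theta]+2\ip{\theta,\nabla h}+\Var(\ip{\zeta,X}\mid u)\le\beta^{-1}\ip{\zeta,\Sigma_u\zeta}.
\]
For $\theta=(\nabla^2V)^{-1}\nabla h$, the first two terms sum to at least $(\nabla^2V)^{-1}[\nabla h]$. The Brascamp--Lieb inequality~\cite{BL} states that $\Var h\le\E\,(\nabla^2V)^{-1}[\nabla h]$. The law of total variance and $\E\Sigma_u\preceq\Sigma$ now give~\eqref{eq:cov} for the reweighted joint law. Finally let $\sigma\to0$, using dominated convergence.
\end{proof}

\subsection{Differential identities}\label{sec:ident}
Append slack rows $s_1,\dots,s_m\in\R^k$ to $X$ to form $Y\in\R^{(n+m)\times k}$, and put
\[
Q_i(Y)=q_i(X)+|s_i|^2,\qquad g(Y)=\ip{X,PX}-\ip{\Lambda,X}.
\]
These functions have the form in~\eqref{eq:qcqp}. Call their matrices $\tilde A_i,\tilde P\in\Sy^{n+m}$. The $\tilde A_i$ are linearly independent and have a positive definite sum, so $Q$ is proper.

For a function $\phi$, let $[\phi]$ be the image under $Q$ of the measure $\phi e^{-g}dY$, identified with its density. Polar coordinates show that $[1]$ is a constant multiple of $e^\Psi$. Let $\dv_g\xi=\dv\xi-\ip{\nabla g,\xi}$. Integration by parts against test functions of $Q$ gives
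\begin{equation}\label{eq:ibp}
[\dv_g\xi]=\sum_i\partial_i\big[\ip{\nabla Q_i,\xi}\big].
\end{equation}

By Sard's theorem and continuity, it suffices to prove Proposition~\ref{prop:hess} when $u$ is a regular value of $Q$. \emph{We fix such a $u$ through Section~\ref{sec:max}.} Near $u$, the density $[\phi]$ is as smooth as $\phi$ is near the compact manifold $Q^{-1}(u)$. The formula $\E\phi=[\phi](u)/[1](u)$ defines a probability measure on this manifold. Its $X$-marginal is the normalized integrand of~\eqref{eq:Psi}.

For $M\succ0$ in $\Sy^n$, let $\partial_M$ be the derivative in $P$ along $M$. Let $\Delta_M$ be the sum of the second derivatives in $\Lambda$ along $M^{1/2}e$, where $e$ runs over the standard basis of $\R^{n\times k}$. Define
\[
\cL=\partial_M+\Delta_M+2\ip{M\bar X,\nabla_\Lambda}.
\]

\begin{lemma}\label{lem:id}
The following hold.
\begin{enumerate}[(a)]
\item $\cL\,\partial_*^2\Psi=-2\ip{\partial_*\bar X,M\partial_*\bar X}$ and $\cL\ip{\zeta,\Sigma\zeta}\le0$.
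\item $\Lambda=2P\bar X+\sum_i\gamma_i\nabla q_i(\bar X)+2\sum_iA_i\partial_i\bar X$.
\item For $P$ in a bounded set, $|\bar X|,|\Sigma|\le K$, $\ |\partial_i\bar X|\le K(1+|\Lambda|)$, and $|H|\le K(1+|\Lambda|^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating under the integral gives $(\partial_M+\Delta_M)e^\Psi=0$, that is, $\partial_M\Psi+\Delta_M\Psi+\ip{\bar X,M\bar X}=0$. Applying $\partial_*^2$ proves the first claim of (a). The second follows because $\ip{\zeta,\Sigma\zeta}$ is a sum of variances of linear functions of $X$, each of the form $\partial_*^2\Psi$. Part (b) is~\eqref{eq:ibp} for constant fields in the $X$ variables. For (c), choose smooth fields $\xi_j$ near $Q^{-1}(u)$ with $\ip{\nabla Q_i,\xi_j}=\mathbf 1_{i=j}$. Then $\partial_j[\phi]=[\dv_g(\phi\xi_j)]$, and $|\nabla g|\le K(1+|\Lambda|)$ near $Q^{-1}(u)$.
\end{proof}

\section{Symmetries in QCQPs}\label{sec:sym}
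For $E\in\Sy^{n+m}$ let $\cA(E)=(\ip{\tilde A_i,E})_{i\in[m]}$, and write $\theta_v=\cA(vv^\top)$. The next lemma uses only that $Q_i$ and $g$ have the form in~\eqref{eq:qcqp} and that $\sum_i\tilde A_i\succ0$.

\begin{lemma}\label{lem:ray}
Let $v\in\R^{n+m}$ be a unit vector and $p=\tilde P[v]$. There is a measurable function $r(Y)\in\R^k$ such that $\tau=|r|^2$ is positive almost everywhere and
\begin{enumerate}[(a)]
\item the derivative of $Q$ along $vr^\top/(2\tau)$ equals $\theta_v$;
\item $(\partial_{\theta_v}+p)[1]=[\beta/\tau]$ and $(\partial_{\theta_v}+p)^2[1]=[\beta(\beta-1)/\tau^2]$ as measures;
\item $\ip{v,z}^2[\tau]\le[\,|z^\top(Y-Y')|^2\,]$ for every fixed vector $z$ and matrix $Y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Y=Y_0+vx^\top$ with $v^\top Y_0=0$ and $x\in\R^k$. For fixed $Y_0$,
\[
(Q,g)(Y)=\vartheta|x|^2+Lx+\text{const},\qquad\vartheta=(\theta_v,p)\in\R^{m+1}\setminus\{0\}.
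\]
Split $L=L'+2\vartheta x_0^\top$ with the range of $L'$ orthogonal to $\vartheta$, so that $L'$ has rank at most $m$. Let $\Pi$ be the orthogonal projection onto a $(k-m)$-dimensional subspace of $\ker L'$, chosen measurably in $Y_0$. Set $r=\Pi(x+x_0)$. Then $(Q,g)(Y)$ is $\vartheta\tau$ plus a function of $Y_0$ and $(I-\Pi)x$. This proves (a). Averaging over the reflection $r\mapsto-r$ proves (c).

In polar coordinates, $dr$ is proportional to $\tau^\beta d\tau$. Hence $[1]$ is a mixture of the measures $\tau^\beta e^{-p\tau}d\tau$ on rays $\{u'+\tau\theta_v:\tau>0\}$. Integrating by parts on each ray proves (b). There are no boundary terms because $\beta>1$.
\end{proof}

We will combine these relations into inequalities between measures that have continuous densities near $u$. Such inequalities may be evaluated at $u$.

\begin{lemma}\label{lem:mono}
Let $\tilde A=\tilde P+\sum_i\gamma_i\tilde A_i=\bar A\oplus\operatorname{Diag}(\gamma)$. There is a constant $K$, independent of $(P,\Lambda)$, such that $\tilde A\succeq K^{-1}I$ and the condition number of $\bar A$ is at most $K(1+\|P\|)$. Moreover, $\Sigma\succeq\beta\bar A^{-1}$.
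\end{lemma}
\begin{proof}
Let $\tilde\Sigma$ be the row covariance of $Y$, and let $v$ be a unit vector with $\ip{v,z}\ne0$. Use Lemma~\ref{lem:ray}(b,c) with $Y'=\E Y$, together with $1/\tau\ge2t-t^2\tau$. This gives
\[
\tilde A[v]=p+\ip{\gamma,\theta_v}\ge\beta\big(2t-t^2\,\tilde\Sigma[z]/\ip{v,z}^2\big),\qquad\forall t>0 .
\]
Optimizing over $t$ yields $\tilde A[v]\,\tilde\Sigma[z]\ge\beta\ip{v,z}^2$. Since $Q^{-1}(u)$ is bounded, $\tilde\Sigma$ is bounded and $\tilde A\succeq K^{-1}I$. Restricting $v$ and $z$ to the first $n$ coordinates gives $\Sigma\succeq\beta\bar A^{-1}$. Finally, $\gamma>0$ and $A_i\succ0$ imply $|\gamma|\le K(\lambda_{\min}(\bar A)+\|P\|)$. Thus $\|\bar A\|\le K(1+\|P\|)\lambda_{\min}(\bar A)$ after enlarging $K$.
\end{proof}

It is convenient to normalize. With $\gamma$ and $\tilde A$ frozen at their current values, replace $g$ by $g+\ip{\gamma,Q}$ and substitute $\tilde A^{-1/2}Y$ for $Y$. This changes $\Psi$ by an affine function of $u$, so $H$ is unchanged. In these \emph{normalized coordinates} we have $\tilde P=I$ and $\nabla[1](u)=0$. The matrices $\tilde A_i$ become $\tilde A^{-1/2}\tilde A_i\tilde A^{-1/2}$, which are bounded independently of $(P,\Lambda)$. For every unit $v$, Lemma~\ref{lem:ray}(b) gives
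\begin{equation}\label{eq:var}
0\le\frac{[(\beta/\tau-1)^2](u)}{[1](u)}=\frac{1+\beta H[\theta_v]}{\beta-1}.
\end{equation}
In particular $-H[\theta_v]\le1/\beta$. We also need a bound on the trace, whose proof is deferred to Appendix~\ref{app}.

\begin{lemma}\label{lem:trace}
In normalized coordinates, suppose $H[\theta_v]\le1/\beta$ for all unit $v$. Then for an orthonormal basis $(E_l)$ of $\Sy^{n+m}$,
\[
-\sum_lH[\cA(E_l)]\le C_\eps\,\beta/\log\beta .
\]
\end{lemma}

These two bounds let us choose the direction $M$ in the maximum principle.

\begin{lemma}\label{lem:M}
There are $\mu_0>0$ and $K_1\ge1$, independent of $(P,\Lambda)$, with the following property. Suppose $0\le\mu\le\mu_0$, $\ G:=\mu I-H\succeq0$, and $\bar A/2\preceq A'\preceq\bar A$. Then there is $M$ with $I\preceq M\preceq K_1(1+\|P\|)I$ and
\[
\sum_{i,j}G_{ij}A_iM^{-1}A_j\preceq A'M^{-1}A' .
\]
\end{lemma}
\begin{proof}
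Let $\hat A_i=\bar A^{-1/2}A_i\bar A^{-1/2}$, the upper left block of the normalized $\tilde A_i$. The map $\Phi(E)=\sum_{i,j}G_{ij}\hat A_iE\hat A_j$ is self-adjoint on $\Sy^n$ and preserves positive semidefiniteness. If $E=\sum_ah_av_av_a^\top$ is a spectral decomposition, then
\[
\ip{E,\Phi(E)}=\sum_{a,b}w_{ab}h_ah_b,\qquad w_{ab}=G\big[(v_a^\top\hat A_iv_b)_{i\in[m]}\big]\ge0 .
\]
For $\mu_0$ small, \eqref{eq:var} gives $G[\theta_v]\le2/\beta$ for all unit $v$. Polarization then gives $w_{ab}\le2/\beta$. For $\mu_0$ small, Lemma~\ref{lem:trace} also applies and gives $\sum_{a,b}w_{ab}\le C_\eps\beta/\log\beta+1$. As $\beta$ is large,
\[
\|\Phi\|^2\le\sum_{a,b}w_{ab}^2\le C_\eps/\log\beta\le1/64 .
\]
Define $\Phi'$ in the same way with $A'$ in place of $\bar A$. Then $\Phi'(E)=T^\top\Phi(TET^\top)T$ for $T=\bar A^{1/2}A'^{-1/2}$. Since $\|T\|^2\le2$, we get $\|\Phi'\|\le1/2$. The matrix $E=\sum_{j\ge0}(\Phi')^j(I)$ therefore satisfies $I\preceq E\preceq2\sqrt n\,I$ and $\Phi'(E)\preceq E$. Take $M^{-1}$ to be a suitable positive multiple of $A'^{-1/2}EA'^{-1/2}$. Lemma~\ref{lem:mono} bounds its condition number.
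\end{proof}

\section{Proof of the Hessian bound}\label{sec:max}
\begin{proof}[Proof of Proposition~\ref{prop:hess}]
Fix $b>0$ and put $\Sigma'=\Sigma/\beta+I/(2b)$. Let $\Theta(P,\Lambda)$ be the quadratic form
\[
(\theta,\zeta)\mapsto\partial_*^2\Psi-\ip{\zeta,\Sigma'\zeta}.
\]
We show that $\Theta\preceq0$ everywhere. The proposition follows as $b\to\infty$.

If $P\succeq bI$, then the integrand of~\eqref{eq:Psi} times $e^{-|\Lambda|^2/(4b)}$ is jointly log-concave in $(u,\Lambda,X)$. Marginals of log-concave functions are log-concave~\cite{Pre}, so $\Theta\preceq0$ for such $P$. Suppose for contradiction that $\Theta(P_1,\Lambda_1)\not\preceq0$ for some $(P_1,\Lambda_1)$.

\emph{A touching point.} Write $\ell(P)=\lambda_{\min}(P)$ and $\varrho(P)=\lambda_{\max}(P)+2\|P_1\|+1$. Choose $K_2$ so that
\[
\mathcal R=\{P:\ \ell(P)\ge-\|P_1\|,\ \ \varrho(P)\le K_2e^{K_1\ell(P)}\}
\]
contains $P_1$. On $\mathcal R$ we have $1+\|P\|\le\varrho(P)$. Call $M$ \emph{admissible} at $P$ if $I\preceq M\preceq K_1(1+\|P\|)I$. For $P\in\mathcal R$, admissible $M$ and $t\ge0$, we have $\ell(P+tM)\ge\ell(P)+t$ and $\varrho(P+tM)\le e^{K_1t}\varrho(P)$. Hence $P+tM\in\mathcal R$. The set $\mathcal R\cap\{\ell\le b\}$ is compact, and the constants $K$ below are uniform on it.

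Let $t_0\le b$ be the supremum of $\ell(P)$ over all $P\in\mathcal R$ such that $\Theta(P,\Lambda)\not\preceq0$ for some $\Lambda$. By continuity along $P+tI$, we have $\Theta\preceq0$ whenever $P\in\mathcal R$ and $\ell(P)\ge t_0$. For a large number $L$, consider the slab $\{P\in\mathcal R:\ t_0-1/L\le\ell(P)\le t_0\}$ and the function
\[
V(P,\Lambda)=\exp\Big(\big(1+L(t_0-\ell(P))\big)(1+|\Lambda|^2)\Big).
\]
The first factor in the exponent lies in $[1,2]$. Taking $\partial_M$ one-sided, we get for admissible $M$
\begin{equation}\label{eq:barrier}
|\nabla_\Lambda V|\le4|\Lambda|V,\qquad\cL V\le(K-L)(1+|\Lambda|^2)V,
\end{equation}
with $K$ independent of $L$. By Lemma~\ref{lem:id}(c), the ratio $\lambda_{\max}(\Theta)/V$ attains a maximum $\eta>0$ over all $P$ in the slab and all $\Lambda$. At a maximizer we have $\ell(P)<t_0$. We work at this point.

Let $\mu=\eta V$, and let $(\theta,\zeta)$ be a unit eigenvector of $\Theta$ for its top eigenvalue $\mu$. Write $\dot X=\partial_*\bar X$. Then
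\begin{equation}\label{eq:first}
G:=\mu I-H\succeq0,\qquad\partial_*\gamma=\mu\theta,\qquad\dot X=(\Sigma'+\mu I)\zeta .
\end{equation}

\emph{The second variation.} The function $\Theta[(\theta,\zeta)]-\eta V(|\theta|^2+|\zeta|^2)$ of $(P,\Lambda,\theta)$ is nonpositive on the slab and vanishes at our point. Its $\Lambda$-gradient is zero there, and its derivative along an admissible $M$ is nonpositive. Its mixed derivative in $\theta_i$ and $\Lambda$ is $2W_i$, where
\[
W_i=\partial_i\dot X-\theta_i\eta\nabla_\Lambda V .
\]
Let $J_1,\dots,J_m\in\R^{n\times k}$ be arbitrary. For each standard basis element $e$, move $\Lambda$ along $M^{1/2}e$ and simultaneously move $\theta$ along $(\ip{J_i,M^{-1/2}e})_{i\in[m]}$. Each of these second derivatives is nonpositive. Summing over $e$, adding the first-order terms of $\cL$, and using Lemma~\ref{lem:id}(a), we obtain
\begin{equation}\label{eq:second}
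\eta\,\cL V\ge-2\ip{\dot X,M\dot X}+4\sum_i\ip{W_i,J_i}-2\sum_{i,j}G_{ij}\ip{J_i,M^{-1}J_j}.
\end{equation}
We will choose $M$ and the $J_i$ so that the right side is at least $-K\mu(1+|\Lambda|^2)$, with $K$ independent of $L$. For large $L$ this contradicts~\eqref{eq:barrier}.

\emph{The choice of directions.} If $\mu>\mu_0$, take $M=I$ and $J_i=0$, and use $|\dot X|\le K(1+|\Lambda|)$.

Now suppose $\mu\le\mu_0$. Apply $\partial_*$ to Lemma~\ref{lem:id}(b) and use~\eqref{eq:first}. The result is
\[
A'\dot X+\sum_iA_iW_i+F=0,
\]
where
\[
A'=\bar A-\tfrac12(\Sigma'+\mu I)^{-1},\qquad
F=\sum_i\theta_i\big(\tfrac\mu2\nabla q_i(\bar X)+\eta A_i\nabla_\Lambda V\big).
\]
Note that $|F|\le K\mu(1+|\Lambda|)$. By Lemma~\ref{lem:mono} we have $\Sigma'\succeq\bar A^{-1}$, so $\bar A/2\preceq A'\preceq\bar A$. Take $M$ from Lemma~\ref{lem:M}, and set $J=A'^{-1}M\dot X$ and $J_i=-A_iJ$. Then
\[
\sum_i\ip{W_i,J_i}=\ip{\dot X,M\dot X}+\ip{F,J},\qquad
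\sum_{i,j}G_{ij}\ip{J_i,M^{-1}J_j}\le\ip{\dot X,M\dot X}.
\]
The right side of~\eqref{eq:second} is thus at least $4\ip{F,J}\ge-K\mu(1+|\Lambda|^2)$, as required.
\end{proof}

\section{An isoperimetric inequality}\label{sec:iso}
Let $\pi_0$ be the law of $y=(X,e)$, where $X\in\R^{n\times k}$ is standard Gaussian and $e\in\R_+^m$ is an independent vector of independent standard exponentials.

\begin{definition}
A map $U(y)=q(X)+Le$, with $L\in\R^{m\times m}$, is \emph{normalized} if $q$ satisfies the hypothesis of Theorem~\ref{thm:cov}, and $\Cov U=I$ and $|\E U|\le1/40$ under $\pi_0$.
\end{definition}

Fix a normalized $U$ and a number $D\ge C_\eps N^4$, with $C_\eps$ large. For $0\le\lambda\le D$ define
\[
z(\lambda)=\E_{\pi_0}e^{-\lambda|U|^2/2},\qquad
\pi_\lambda=z(\lambda)^{-1}e^{-\lambda|U|^2/2}\pi_0,\qquad
\Omega=\{y:\ e\ge0,\ |y|\le D\}.
\]

\begin{lemma}\label{lem:basic}
Under $\pi_0$, the vector $U$ has a log-concave density $f$, and
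\begin{equation}\label{eq:smooth}
(D/2\pi)^{m/2}z(D)=\big(1+O(m^{3/2}/\sqrt D)\big)f(0).
\end{equation}
For $\lambda\le D$ we have $\pi_\lambda(\Omega^c)\le e^{-D/10}$ and $\E_{\pi_\lambda}|X|^2\le D^2$. Finally, $|U|\le2D^2$ on $\Omega$, and $\|\nabla^2\ip{a,U}\|\le2$ for unit $a\in\R^m$.
\end{lemma}
\begin{proof}
Log-concavity follows from Theorem~\ref{thm:cov}(i), since it is preserved by convolution. A log-concave density with identity covariance is at least $2^{-7m}$ at its mean, and stays within a factor $2^m$ of that value up to distance $1/9$~\cite[Theorem 5.14]{LV}. By concavity, $\log f(u)\le\log f(0)+Cm|u|$ everywhere, and $\log f(u)\ge\log f(0)-Cm|u|$ for $|u|\le1/24$. The left side of~\eqref{eq:smooth} is $\E f(\xi/\sqrt D)$ for a standard Gaussian $\xi$, so~\eqref{eq:smooth} follows.

It also follows that $z(\lambda)\ge z(D)\ge D^{-Cm}$. Hence $\pi_\lambda\le D^{Cm}\pi_0$, and the next two claims follow from the tails of $\pi_0$. For the last claims, write
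\[
\ip{a,U-\E U}=\ip{X,AX}-k\tr A+\ip{B,X}+\ip{l,e-\mathbf 1},
\]
and note that its variance is $2k|A|^2+|B|^2+|l|^2=1$.
\end{proof}

\begin{proposition}\label{prop:iso}
Let $\lambda\le D$ and $s,h\in(0,1)$. If measurable sets $\Omega_1,\Omega_2\subseteq\Omega$ are at distance at least $h$ and each has $\pi_\lambda$-measure at least $s$, then
\[
1-\pi_\lambda(\Omega_1)-\pi_\lambda(\Omega_2)\ge h\,(s/D)^{C_\eps}.
\]
\end{proposition}

We first set up the localization. A \emph{tilt} is a probability measure proportional to $e^{-\ip{X,PX}/2+\ip{\Lambda,X}}\pi_\lambda$ with $P\succeq0$. Integrating out $e$ shows that the $X$-marginal of a tilt has the form in Theorem~\ref{thm:cov}(ii), so it satisfies~\eqref{eq:cov}.

Fix $\kappa>0$. Draw $y=(X,e)$ from a tilt, let $W$ be an independent Brownian motion in $\R^{n\times k}$, and observe
\[
d\Lambda_t=M_tX\,dt+M_t^{1/2}dW_t,\qquad\Lambda_0=0,\qquad M_t=\beta(\Sigma_t+\kappa I)^{-1}.
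\]
Here $\Sigma_t$ is the row covariance of $X$ given the observations up to time $t$. We write $\E_t$, $\Var_t$ and $\Cov_t$ for the other conditional quantities. The following facts are standard~\cite{Eld,CE,EM}. The conditional law of $y$ is the initial law tilted by $P_t=\int_0^tM_s\,ds$ and $\Lambda_t$. The coefficients are smooth in $(P_t,\Lambda_t)$ and $M_t$ is bounded, so the process exists for all time. For $\phi$ of polynomial growth,
\[
d\E_t\phi=\ip{M_t^{1/2}\Cov_t(\phi,X),d\hat W_t},
\]
where $\hat W$ is a Brownian motion. By~\eqref{eq:cov} and Cauchy--Schwarz, the quadratic variation of $\E_t\phi$ grows at rate at most $\Var_t\phi$. Consequently
\begin{equation}\label{eq:conserve}
\E\Var_t\phi\ge e^{-t}\Var_0\phi .
\end{equation}

Let $v_t=\tr\Sigma_t+n\kappa=\beta\tr M_t^{-1}$. We need $v_t$ to decay with a failure probability much smaller than $e^{-t}$. The next lemma bounds its fluctuations.

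\begin{lemma}\label{lem:shell}
Every tilt satisfies $\Var(|X-\E X|^2)\le C_\eps\beta^{-1}(\tr\Sigma+n\kappa)^2$.
\end{lemma}
\begin{proof}
Run the process from this tilt. Put $X'=X-\E X$, $\rho=|X'|^2$, and $\Xi_t=\int_0^tM_s^{-1/2}dW_s$. The quantity
\[
\hat\rho=|X'+\Xi_1|^2-\frac k\beta\int_0^1v_t\,dt
\]
is determined by the observations, since $X+\Xi_1=\int_0^1M_t^{-1}d\Lambda_t$. It\^o's formula gives $\hat\rho-\rho=2\int_0^1\ip{X'+\Xi_t,M_t^{-1/2}dW_t}$.

Let $a^2=\E(\rho+n\kappa)^2=\Var\rho+v_0^2$. As $v_t\le\E_t\rho+n\kappa$, we have $\E v_t^2\le a^2$. The Burkholder--Davis--Gundy inequality then gives $\E|\Xi_t|^4\le C(k/\beta)^2a^2$ for $t\le1$. By~\eqref{eq:conserve} and Cauchy--Schwarz,
\[
\Var\rho\le3\,\E(\hat\rho-\rho)^2\le\frac{12}\beta\int_0^1\E\big(|X'+\Xi_t|^2v_t\big)\,dt\le\frac{C_\eps}\beta\,(\Var\rho+v_0^2).
\]
The claim follows because $\beta$ is large.
\end{proof}

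\begin{proof}[Proof of Proposition~\ref{prop:iso}]
Start the process from $\pi_\lambda$, with
\[
\alpha=\beta/k\in[\eps/4,1/2],\qquad p=8/\alpha,\qquad\eta=10^{-5}sD^{-10},\qquad n\kappa=\eta D^2 .
\]
Let $C_{jj'}$ be the conditional covariance between columns $j$ and $j'$ of $X$, so that $\Sigma_t=\sum_jC_{jj}$. Since $\tr\Sigma_t=\E_t|X|^2-|\E_tX|^2$, the drift of $v_t$ is
\[
-\sum_{j,j'}\tr(C_{jj'}M_tC_{j'j})\le-\sum_j\tr(C_{jj}M_tC_{jj})\le-\frac1k\tr(\Sigma_tM_t\Sigma_t)\le-\alpha(v_t-2n\kappa).
\]
The martingale part of $dv_t$ is $\ip{M_t^{1/2}\Cov_t(|X-\E_tX|^2,X),d\hat W_t}$. By Lemma~\ref{lem:shell}, its quadratic variation has rate at most $C_\eps v_t^2/\beta$. For large $\beta$, It\^o's formula gives
\[
\frac d{dt}\E v_t^p\le p\alpha\,\E\big(-\tfrac34v_t^p+2n\kappa v_t^{p-1}\big)\le-4\,\E v_t^p+8(8n\kappa)^p .
\]
We have $v_0\le2D^2$. Hence $\E v_t^p\le3(8\eta D^2)^p$ for $t\ge T:=(p/4)\log(1/\eta)$. By Jensen's and Markov's inequalities, the event
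\[
\mathcal E=\Big\{\int_T^{T+1}v_t\,dt\le\sqrt\eta\,D^2\Big\}
\]
fails with probability at most $3(8\sqrt\eta)^p$.

On $\mathcal E$ we have $P_{T+1}\succeq(\sqrt\eta D^2)^{-1}I\succeq4D^3I$, because $M_t\succeq v_t^{-1}I$. By Lemma~\ref{lem:basic}, the function $\lambda|U|^2/2+2D^3|X|^2$ is convex on $\Omega$. So on $\mathcal E$, the conditional law at time $T+1$ has a log-concave restriction to $\Omega$.

Let $p_1,p_2,p_3$ be the conditional measures of $\Omega_1$, $\Omega_2$ and the complement of their union. For a log-concave measure on a convex set of diameter at most $2D$, the isoperimetric inequality of~\cite[Theorem 2.6]{LS} gives $p_3\ge(h/D)\min(p_1,p_2)$. This therefore holds on $\mathcal E$. We always have $p_1(1-p_1)\le\min(p_1,p_2)+p_3$. Applying~\eqref{eq:conserve} to the indicator of $\Omega_1$ now gives
\[
\tfrac13\eta^{p/4}s^2\le\E\,p_1(1-p_1)\le(1+D/h)\,\E p_3+3(8\sqrt\eta)^p .
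\]
Since $p\ge16$ and $\eta\le10^{-5}s$, the last term is at most half of the left side. The proposition follows, as $\E p_3=1-\pi_\lambda(\Omega_1)-\pi_\lambda(\Omega_2)$ and $p\le32/\eps$.
\end{proof}

\section{Volume and sampling algorithms}\label{sec:alg}
\subsection{Approximating the partition function}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Normalization.} On the set of $\gamma>0$ with $A_0+\sum_i\gamma_iA_i\succ0$, define
\[
\varphi(\gamma)=\log\int e^{-q_0(X)-\ip{\gamma,q(X)}}dX-\sum_i\log\gamma_i .
\]
The Gaussian integral is explicit. Let $X$ have density proportional to the integrand, and let $S$ be independent of $X$, with independent exponential entries of rates $\gamma_i$. The density of $q(X)+S$ at $u$ is
\begin{equation}\label{eq:density}
e^{-\varphi(\gamma)-\ip{\gamma,u}}Z(u),\qquad Z(u):=\int_{q(X)\le u}e^{-q_0(X)}dX .
\end{equation}
By Theorem~\ref{thm:cov}(i), this density has a log-concave version. As $Z(u)$ is monotone in $u$, formula~\eqref{eq:density} agrees with that version throughout the interior of the support.

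We have $\nabla\varphi=-\E(q(X)+S)$ and $\nabla^2\varphi=\Cov(q(X)+S)$. The third central moment of a log-concave variable is at most twice the cube of its standard deviation~\cite{BE}, and $\varphi$ tends to infinity at the boundary of its domain. So $\varphi$ is self-concordant. Its Newton decrement $r$ therefore satisfies $r-\log(1+r)\le\varphi(\gamma)-\min\varphi$~\cite{NN}.

Assumption~\ref{as:cond} gives $\varphi(\gamma)\ge\sum_i(\gamma_i/(2R)-\log\gamma_i)-\poly(N,R)$. It also gives $\varphi\le\poly(N,R)$ on the ball of radius $1/2$ about $\mathbf 1+t\gamma^*$, for a suitable $t=\poly(N,R)$. The ellipsoid method thus finds $\gamma$ with $\varphi(\gamma)\le\min\varphi+10^{-4}$ in $\poly(N,\log R)$ operations. At this point $r\le1/40$.

Factor $\nabla^2\varphi(\gamma)=TT^\top$, and express $X$ and $S$ as affine images of a standard Gaussian matrix and of standard exponentials. Then $U=T^{-1}(q(X)+S)$ is a normalized map, and~\eqref{eq:density} gives
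\[
Z=e^{\varphi(\gamma)}f(0)/|\det T| .
\]
Take $D=C_\eps N^4/\delta^2$. By~\eqref{eq:smooth}, it remains to estimate $z(D)$ to relative error $\delta/2$.

\emph{A Markov chain.} For $\lambda\le D$, consider the Metropolis chain for $\pi_\lambda$ with the following symmetric proposal: add $h$ times a standard Gaussian vector to $y$, then replace each $e_i$ by $|e_i|$. The log-density is $D^C$-Lipschitz for $|y|\le D+1$. So for a small enough $h=D^{-C}$, proposals from $\Omega$ are accepted with probability at least $0.99$. The transition laws from two points of $\Omega$ within distance $h/10$ are then within total variation $0.1$.

Let $s=D^{-C}$, with $C$ to be chosen, and let $\mathcal B$ satisfy $s\le\pi_\lambda(\mathcal B)\le1/2$. Let $\Omega_1\subseteq\mathcal B\cap\Omega$ and $\Omega_2\subseteq\Omega\setminus\mathcal B$ consist of the points that cross to the other side with probability less than $0.4$. These two sets are at distance at least $h/10$. By reversibility, the flow out of $\mathcal B$ is at least
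\[
0.2\,\big(1-\pi_\lambda(\Omega_1)-\pi_\lambda(\Omega_2)-e^{-D/10}\big).
\]
This is at least $D^{-C_\eps}$. Indeed, if both sets have measure at least $s/2$, then Proposition~\ref{prop:iso} applies, and otherwise $1-\pi_\lambda(\Omega_1)-\pi_\lambda(\Omega_2)\ge s/2$.

By the $s$-conductance bound~\cite[Corollary 1.5]{LS}, $t$ steps of the lazy chain started from a law $\pi'$ end within total variation
\begin{equation}\label{eq:mix}
H_s+(H_s/s)(1-D^{-C_\eps})^t,\qquad H_s=\sup_{\pi_\lambda(\mathcal B)\le s}|\pi'(\mathcal B)-\pi_\lambda(\mathcal B)|,
\end{equation}
of $\pi_\lambda$.

\emph{Annealing.} Choose $0=\lambda_0<\dots<\lambda_J=D$ with gaps at most $D^{-4}/4$ and $J=O(D^5)$. On $\Omega$ we have $(\lambda_{j+1}-\lambda_j)|U|^2/2\le1/2$. It follows that $\pi_{\lambda_j}\le2\pi_{\lambda_{j+1}}$ on $\Omega$, so $H_s\le3s$ for this pair. We can sample $\pi_0$ exactly. Running the successive chains and using~\eqref{eq:mix}, we can sample any $\pi_{\lambda_j}$ to total variation error $4Js$ in $D^{C_\eps}$ operations.

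Each ratio
\[
z(\lambda_{j+1})/z(\lambda_j)=\E_{\pi_{\lambda_j}}e^{-(\lambda_{j+1}-\lambda_j)|U|^2/2}
\]
is at least $1/2$, and is the mean of a variable with values in $[0,1]$. By Hoeffding's inequality, $D^C$ independent samples estimate all of these ratios to relative error $\delta/(4J)$ with probability $0.9$. Choose $s$ so that the total variation errors of all samples sum to at most $0.1$. The product of the estimated ratios is the required estimate of $z(D)$.
\end{proof}

\subsection{Sampling}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $X\sim\nu$, and let $Y_t=tX+W_t$ for an independent Brownian motion $W$. We simulate $Y_t$ from a small time $t_0$ to a large time $t_1$, and return $Y_{t_1}/t_1$.

The set $\mathcal S$ lies in a ball of radius $\poly(N,R)$ about the origin. So for $1/t_0=\poly(N,R,1/\delta)$, the law of $Y_{t_0}$ is within total variation $\delta/4$ of $\mathcal N(0,t_0I)$.

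By~\eqref{eq:density}, the function $r\mapsto\log Z(-r\mathbf 1)$ is concave on $[0,1/(2R)]$. It is bounded there by $\poly(N,R)$ in absolute value. Hence $\nu(\max_iq_i>-r)\le\poly(N,R)\,r$. Outside this event, a shift of length $r/\poly(N,R)$ preserves feasibility and changes the density by a factor $1+O(r)$. So for $t_1=\poly(N,R,1/\delta)$, the law of $Y_{t_1}/t_1=X+W_{t_1}/t_1$ is within $\delta/4$ of $\nu$.

It remains to step from $t$ to $t'=(1+a)t$, where $a=1/(2Np^2)$ and $p\ge1$ is a parameter. Let
\[
Z_{t,y}=\int_{\mathcal S}e^{-q_0(X)-t|X|^2/2+\ip{y,X}}dX .
\]
This is the partition function of an instance with the same $k$ and $m$. Given $Y_t=y$, the law of $Y_{t'}$ has density $y'\mapsto Z_{t',y'}/Z_{t,y}$ with respect to $\mathcal N(y,atI)$. By part (i) and median amplification, we can therefore estimate its density $\ell$ with respect to the proposal $\mathcal N((1+a)y,atI)$.

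The conditional law is a mixture of translates of the proposal by $-aW_t$. Under the true process, Jensen's inequality gives
\[
\E\ell^p\le\E\exp\Big(\frac{p(p+1)a|W_t|^2}{2t}\Big)\le(1-1/N)^{-N/2}\le2 .
\]
Thus $\Pr(\ell>2)\le2^{1-p}$. Use rejection sampling with acceptance probability $\min(1,\ell/2)$. Replace $\ell$ by an estimate with relative error and failure probability at most $\delta'$, and stop after $O(\log(1/\delta'))$ trials. Averaged over the true law of $Y_t$, the error of one step is $O(2^{-p}+\delta'\log(1/\delta'))$.

There are $O(Np^2\log(t_1/t_0))$ steps. Taking $p$ and $1/\delta'$ polynomial in $N$, $\log R$ and $1/\delta$ makes the accumulated error at most $\delta/4$. Except on an event of probability $\delta/4$, on which we abort, all instances passed to part (i) have coefficients bounded by $\poly(N,R,1/\delta)$.
\end{proof}

\subsection{On the sharpness of Theorem~\ref{thm:main}}\label{sec:sharp}
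We adapt Nesterov's use of the Motzkin--Straus theorem to encode cliques by sums of squares of quadratic forms~\cite{MS,Nes}.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Take a graph with $n$ vertices, $k\ge1$ edges and clique number $\omega$, and an integer $w\in[2,n]$. It is NP-hard to decide whether $\omega\ge w$. For $X\in\R^{n\times k}$ with rows $x_a$, let $F(X)\in\R^k$ have entries $\ip{x_a,x_b}$, indexed by the edges $ab$. The function $|F(X)|^2$ is convex in $XX^\top$, so its maximum over $|X|\le1$ is attained at rank one. By the Motzkin--Straus theorem, this maximum is $f^*=(1-1/\omega)/2$. Put $c=(1-1/(w-\frac12))/2$. Then $|f^*-c|\ge1/(4n^2)$, and $f^*>c$ exactly when $\omega\ge w$.

Add one more row $y\in\R^k$ and write $e=y-F(X)$. For small $\eta>0$, impose the $k+3$ constraints
\[
e_j\le\eta\ \ (j\in[k]),\qquad-\sum_je_j\le\eta,\qquad|X|^2+\eta|y|^2\le1,\qquad c|X|^2-|y|^2\le\eta .
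\]
They have the form~\eqref{eq:qcqp} with $N=(n+1)k$. Assumption~\ref{as:cond} holds with $R=1/\eta$, the origin being the required point. The first $k+1$ constraints confine $e$ to a simplex, of known volume $\Delta$, on which $|e_j|\le k\eta$. The map $(X,y)\mapsto(X,e)$ preserves volume.

If $\omega<w$, every feasible point has $|y|^2\le f^*|X|^2+\poly(n)\eta$, and hence $|X|^2\le\poly(n)\eta$. The volume is then at most $\Delta(\poly(n)\eta)^{nk/2}$. Suppose instead that $\omega\ge w$ and $\eta\le1/\poly(n)$. Then every $X$ in a ball of radius $1/\poly(n)$ about a slightly shrunken maximizer is feasible, together with every $e$ in the simplex. The volume is then at least $\Delta\poly(n)^{-nk}$. For a small enough inverse polynomial $\eta$, the two bounds differ by a factor larger than $4^N$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} and Proposition~\ref{prop:hard} locate the threshold for integration to first order. They leave open whether $k\ge m+O(1)$ suffices for a polynomial-time algorithm. Our exponent is $O(1/\eps)$, and our $k_\eps$ is exponential in a power of $1/\eps$ because of the logarithm in Lemma~\ref{lem:trace}.
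\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:trace}}\label{app}
We work in normalized coordinates, so $\nabla^2g=2I$ and $\nabla[1](u)=0$. The expectation $\E$ is that of Section~\ref{sec:ident}. Near $Q^{-1}(u)$, let $J$ be the Jacobian of $Q$ and $J^+=J^\top(JJ^\top)^{-1}$. Define
\[
\cK=\cA^*(JJ^\top)^{-1}\cA,\qquad\xi_l=J^+\cA(E_l),\qquad T=\tr\cK=\sum_l|\xi_l|^2,\qquad W=\sum_l|\nabla\xi_l|^2 .
\]
Here $\cK$ is a positive semidefinite operator on $\Sy^{n+m}$, and $\ip{E,\cK E}$ is the least value of $|\xi|^2$ subject to $J\xi=\cA(E)$. Let $S=-\sum_lH[\cA(E_l)]$.

\emph{Step 1: we show that $S\le\E(2T+15T^2+12k\tr\cK^2)$.}
Applying~\eqref{eq:ibp} twice gives $H[\cA(E_l)]=\E\big((\dv_g\xi_l)^2+\nabla_{\xi_l}\dv_g\xi_l\big)$. For any field $\xi$,
\[
\nabla_\xi\dv_g\xi=\dv_g(\nabla_\xi\xi)-\tr\big((\nabla\xi)^2\big)-2|\xi|^2 .
\]
Put $o_l=\sum_j\ip{\xi_j,E_l\xi_j}$. These are the coordinates of the positive semidefinite matrix $\sum_j\xi_j\xi_j^\top$, so $\sum_lo_l^2\le T^2$. Differentiating the constant $J\xi_j$ along $\xi_j$ shows that $\sum_j\nabla_{\xi_j}\xi_j$ and $-2\sum_lo_l\xi_l$ have the same image under $J$. By~\eqref{eq:ibp}, their divergences have the same expectation. Therefore
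\begin{align*}
S&\le\E\Big(\sum_l\big(-(\dv_g\xi_l)^2+2o_l\dv_g\xi_l+2\nabla_{\xi_l}o_l\big)+W+2T\Big)\\
&\le\E\Big(T^2+2\sum_l\nabla_{\xi_l}o_l+W+2T\Big).
\end{align*}
The map $E\mapsto E\xi_j$ has norm at most $|\xi_j|$. So the tensor $\sum_l(E_l\xi_j)\otimes\xi_l$ has Frobenius norm at most $|\xi_j|\sqrt T$, and
\[
\sum_l\nabla_{\xi_l}o_l=2\sum_{j,l}\ip{E_l\xi_j,\nabla_{\xi_l}\xi_j}\le2T\sqrt W\le T^2+W .
\]

It remains to bound $W$. The component of $\nabla_Y\xi_l$ in $\ker J$ is the projection of $2(\cK E_l)Y$. The component orthogonal to $\ker J$ is $-J^+\cA(Y\xi_l^\top+\xi_lY^\top)$. As linear maps of the direction $Y$, these have squared Frobenius norms at most $4k|\cK E_l|^2$ and $4|\xi_l|^2T$. Hence $W\le4k\tr\cK^2+4T^2$, which completes Step 1.

\emph{Step 2: moments of $\cK'=4\beta\cK$.}
Let $E=\sum_ah_av_av_a^\top$ be a spectral decomposition, and take $r_a,\tau_a$ from Lemma~\ref{lem:ray} for $v_a$. The matrices $h_av_ar_a^\top/(2\tau_a)$ are mutually orthogonal, and $J$ maps their sum to $\cA(E)$. So $\ip{E,\cK'E}\le\sum_ah_a^2\beta/\tau_a$ almost everywhere. By Cauchy--Schwarz, \eqref{eq:var} and the hypothesis of the lemma,
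\begin{equation}\label{eq:dir}
\E\big(\ip{E,\cK'E}-|E|^2\big)_+^2\le\frac{2|E|^4}{\beta-1}.
\end{equation}
The operator $\cK'$ is supported on the fixed $m$-dimensional span of the $\tilde A_i$. Summing over an orthonormal basis of this span gives $\E(\tr\cK')^2\le4m^2$.

Let $\lambda=\|\cK'\|$. Average~\eqref{eq:dir} over a standard Gaussian $E$ in the same span, for which $\E|E|^4\le3m^2$. For fixed $Y$, let $z$ be the component of $E$ along a top eigenvector of $\cK'$. Jensen's inequality in the other components gives
\[
\E\big((\lambda-1)z^2-m\big)_+^2\le\frac{6m^2}{\beta-1},
\]
where $z$ is standard normal and independent of $\lambda$. Put $t=\frac12\log\beta$. If $\lambda-1\ge m/t$, then the expectation over $z$ is at least $(\lambda-1)^2\Pr(z^2\ge t+1)\ge(\lambda-1)^2/(C\sqrt\beta)$. It follows that
\[
\E(\lambda-1)_+^2\le m^2/t^2+Cm^2/\sqrt\beta\le Cm^2/\log^2\beta .
\]
Thus $\E\tr\cK'^2\le\E(\lambda\tr\cK')\le Cm(1+m/\log\beta)$. Substituting into Step 1 and using $m\le k\le4\beta/\eps$, we conclude that
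\[
S\le C\Big(\frac m\beta+\frac{m^2}{\beta^2}+\frac{km}{\beta^2}\Big(1+\frac m{\log\beta}\Big)\Big)\le C_\eps\frac\beta{\log\beta}.\tag*{$\square$}
\]

\end{document}
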